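# Convergence of Empirical Learning Problems: A Characterization and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mémoli, Vose and Williamson introduced the Risk distance between supervised learning problems. They gave four conditions under which the empirical problem converges to the true one, and asked for the rate. We prove that convergence holds if and only if the loss class is Glivenko–Cantelli, with no compactness, continuity or boundedness hypothesis. For every $0<\alpha<1/2$, we then prove that the rate is $O(n^{-\alpha})$ if and only if the uniform generalization gap and a deterministic quantization error are both $O(n^{-\alpha})$. This equivalence fails at $\alpha=1/2$. We also characterize distribution-free rates. For binary classification and $d>2$, the worst-case rate is $O(n^{-1/d})$ exactly when the dual shatter function is $O(m^d)$. For linear classification in $\mathbb R^d$, $d\ge3$, the rate is exactly $n^{-1/d}$ under every input density.

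**Keywords:** supervised learning, Risk distance, optimal transport, empirical processes, quantization

## 1. Introduction

A learning algorithm is judged on one problem and run on another, in which a finite sample stands in for the law of the data. Classical learning theory compares the two through the risks of individual predictors. The *Risk distance* $d_{\mathrm R}$ of Mémoli, Vose and Williamson (2025), whom we cite as MVW, compares them as whole objects. Writing $P$ for the true problem and $P_n$ for its version on $n$ observations, we are led to two questions.

- **Question 1**: For which problems does $P_n$ converge to $P$?
- **Question 2**: Which features of $P$ determine the speed of convergence?

### 1.1 Overview of our approach.

We isolate two sources of error. The *generalization gap* $g_n$ is the expected largest difference between the true and empirical risks of a predictor. The *quantization error* $q_n$ is the distance from $P$ to the set of all problems with $n$ equally weighted observations. We show that together they govern $\mathbb E\,d_{\mathrm R}(P,P_n)$.

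For an upper bound, a single coupling has to serve all predictors at once. We construct it by passing through a chain of quantizations of $P$. For a lower bound, the difficulty is that the Risk distance may pair a predictor with a different one, which can hide the generalization gap (Example 17). We limit this effect by comparing empirical problems of two different sizes.

### 1.2 Previous approaches.

- **The Risk distance.** MVW (Section 5.4) prove that $d_{\mathrm R}(P,P_n)\to0$ almost surely if (1) the functions $\ell_h$ form a compact subset of $L^1(\eta)$, (2) the response space is compact, (3) the loss is continuous, and (4) the functions $|\ell_h-\ell_{h'}|$ form a Glivenko–Cantelli class. They leave open how the rate depends on the problem, and whether it can be bounded for specific classes. We know of no later work on these questions.
- **A single transport cost.** Multiscale bounds for the empirical Wasserstein distance go back to Dudley (1969); see also Weed and Bach (2019). The closest precedent for our upper bound is due to Boedihardjo (2025). He determines the expected empirical 1-Wasserstein distance from uniform quantization errors, up to polylogarithmic factors. That setting has one metric and no predictor set.
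- **Several costs.** Transport with one coupling for a family of costs was studied by Paty and Cuturi (2019) and Dhouib et al. (2020). Vasan (2025) obtains empirical rates for the subspace robust distance in Hilbert space.
- **Gromov–Wasserstein distances.** Empirical rates under Euclidean or covering assumptions are proved by Zhang et al. (2024), Kato and Wang (2025), and Leung, Okada and Wong (2026). These distances involve no supremum over predictors.

### 1.3 Our contributions.

Theorem 8 answers Question 1: under a standard measurability convention, $P_n\to P$ almost surely if and only if $g_n\to0$.

Theorem 11, our main result, answers Question 2 for rates slower than $n^{-1/2}$ by a power of $n$. For $0\le\alpha<1/2$ and every $N\ge2$,
$$\max_{n\le N}\,n^\alpha\,\mathbb E\,d_{\mathrm R}(P,P_n)\ \asymp\ \max_{n\le N}\,n^\alpha(q_n+g_n),$$
with constants that depend on $\alpha$ alone. The statement is false for every $\alpha\ge1/2$. Theorem 13 gives explicit upper bounds, including a sufficient condition for the rate $n^{-1/2}$.

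Section 6 treats rates that hold for all joint laws. It identifies the dual shatter function as the relevant parameter in binary classification and gives exact rates for linear and polynomial classifiers.

### 1.4 Other previous work.

Lemma 21 is a variant of the multiplier inequalities of Præstgaard and Wellner (1993) and Han and Wellner (2019). We combine it with the comparison between sampling with and without replacement due to Hoeffding (1963). Section 6 builds on the matchings with low crossing number of Chazelle and Welzl (1989), on their use in discrepancy theory by Matoušek, Welzl and Wernisch (1993), and on the linear programming view of Har-Peled (2009).

## 2. Background

### 2.1 Preliminary Notation

We write $[m]=\{1,\dots,m\}$ and $\mu f=\int f\,d\mu$. For a signed measure $\xi$ and a function class $\mathcal G$, let $\|\xi\|_{\mathcal G}=\sup_{g\in\mathcal G}|\xi g|$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $d_{\mathrm W}$ is the 1-Wasserstein distance.

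The variables $\sigma_t$ are uniform random signs and the $\zeta_i$ are standard Gaussians. They are independent of one another and of everything else. The letter $C$ denotes a universal constant that may change from line to line. The notation $a_n=O(b_n)$ refers to a bound valid for all $n\ge1$.

### 2.2 Problems and the Risk Distance

**Definition 1 (MVW).** A *problem* is a tuple $P=(X,Y,\eta,\ell,H)$. Here $X$ and $Y$ are Polish, $\eta$ is a probability measure on $\mathcal Z=X\times Y$, the loss $\ell:Y\times Y\to\mathbb R_{\ge0}$ is measurable, and $H$ is a nonempty set of measurable maps $X\to Y$. Each function $\ell_h(x,y)=\ell(h(x),y)$ must be $\eta$-integrable. The *Risk distance* is
$$d_{\mathrm R}(P,P')=\inf_{R,\gamma}\ \sup_{(h,h')\in R}\int|\ell_h(z)-\ell'_{h'}(z')|\,\gamma(dz\times dz').$$
The infimum is over $\gamma\in\Pi(\eta,\eta')$ and over *correspondences* $R$, that is, subsets of $H\times H'$ that project onto both factors.

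MVW prove that $d_{\mathrm R}$ is a pseudometric, which may take the value $\infty$. We call $\mathcal F=\{\ell_h:h\in H\}$ the *loss class*.

Let $Z_1,Z_2,\dots$ be i.i.d. with law $\eta$, and let $\eta_n=\frac1n\sum_{t\le n}\delta_{Z_t}$. The *empirical problem* is $P_n=(X,Y,\eta_n,\ell,H)$. We set
$$r_n=\mathbb E\,d_{\mathrm R}(P,P_n),\qquad g_n=\mathbb E\|\eta_n-\eta\|_{\mathcal F}.$$

**Assumption 2.** The problem being sampled has a countable subclass $\mathcal F_0\subseteq\mathcal F$ such that every $f\in\mathcal F$ is the limit, both pointwise and in $L^1(\eta)$, of a sequence in $\mathcal F_0$.

This is the usual device for avoiding nonmeasurable suprema. Passing to $\mathcal F_0$ moves $P$ and each $P_n$ by distance zero and changes none of the quantities below. We therefore take $\mathcal F$ countable in proofs. The underlying probability space is assumed complete.

### 2.3 Empirical Processes

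A class $\mathcal G$ is *Glivenko–Cantelli* if $\|\eta_n-\eta\|_{\mathcal G}\to0$ almost surely. We use three standard facts about countable classes of integrable functions.

**(E1)** The sequence $\mathbb E\|\eta_n-\eta\|_{\mathcal G}$ is nonincreasing and is at least $\frac1n\mathbb E\|\eta_1-\eta\|_{\mathcal G}$. It tends to zero if and only if $\mathcal G$ is Glivenko–Cantelli. This follows from Jensen's inequality, the Borel–Cantelli lemma and reverse submartingale convergence (van der Vaart and Wellner, 1996, Section 2.4).

**(E2)** *Symmetrization.* For any fixed finite measure $\beta$ integrating $\mathcal G$,
$$\mathbb E\|\eta_n-\eta\|_{\mathcal G}\le2\,\mathbb E\Big\|\frac1n\sum_{t\le n}\sigma_t(\delta_{Z_t}-\beta)\Big\|_{\mathcal G}.$$
The same holds without absolute values in the suprema. For $\beta=\eta$, the expectation on the right is at most $2\,\mathbb E\|\eta_n-\eta\|_{\mathcal G}$ (ibid., Section 2.3).

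**(E3)** *Contraction.* For bounded $T\subseteq\mathbb R^n$,
$$\mathbb E\sup_{v\in T}\sum_t\sigma_t|v_t|\le\mathbb E\sup_{v\in T}\sum_t\sigma_tv_t.$$
With absolute values around both sums, this holds with a factor $2$ (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof).

## 3. Quantization and the Diagonal Distance

This section introduces one lower bound and one upper bound for $d_{\mathrm R}(P,P_n)$. The proofs are in Appendix A.1.

### 3.1 Quantization of Problems

**Definition 3.** The *$m$th quantization error* $q_m=q_m(P)$ is the infimum of $d_{\mathrm R}(P,P')$ over all problems $P'$ whose joint law has the form $\frac1m\sum_{i\le m}\delta_{z_i'}$, with repetitions allowed.

Thus $q_n\le d_{\mathrm R}(P,P_n)$ for every sample. There is also a description that mentions no other problem. An *$m$-splitting* of $\eta$ is a list of probability measures $\mu_1,\dots,\mu_m$ with average $\eta$. Its *cost* is
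$$\sup_{f\in\mathcal F}\ \frac1m\sum_{i=1}^m\min_{c\in\mathbb R}\mu_i|f-c|.$$

**Proposition 4.** *The number $q_m$ is the infimal cost of an $m$-splitting. In particular, $q_m\le q_1=\sup_f\min_c\eta|f-c|\le g_1$.*

Let $\Lambda$ be the set of finitely supported probability measures on $\mathcal F$. Each $\lambda\in\Lambda$ defines a pseudometric on observations,
$$s_\lambda(z,z')=\sum_f\lambda_f\,|f(z)-f(z')|.$$
These pseudometrics appear in MVW's treatment of weighted problems.

**Proposition 5.** *Let $n\ge1$.*

1. *We have $q_1\le nq_n+(n+1)q_{n+1}$.*
2. *Let $A\subseteq\mathcal Z$ be Borel, $\lambda\in\Lambda$ and $\varepsilon>0$. If every Borel subset of $A$ of $s_\lambda$-diameter at most $2\varepsilon$ has measure at most $\eta(A)/(2n)$, then $q_n\ge\varepsilon\,\eta(A)/2$.*

By part 1, the rate $o(1/n)$ is impossible unless every $\ell_h$ is almost surely constant. The corresponding phenomenon for a single law on the line appears in Xu and Berger (2019).

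### 3.2 The Diagonal Distance

**Definition 6.** For probability measures $\mu,\nu$ on $\mathcal Z$ that integrate $\mathcal F$, let
$$D(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\sup_{f\in\mathcal F}\int|f(z)-f(z')|\,d\gamma.$$
We write $\Delta_n=\mathbb E\,D(\eta,\eta_n)$.

Here each predictor is paired with itself, so $d_{\mathrm R}(P,P_n)\le D(\eta,\eta_n)$. The advantage of $D$ is that it comes from a seminorm.

**Proposition 7.** *Let $\mathcal L$ be the class of functions on $\mathcal Z$ that are $1$-Lipschitz for $s_\lambda$ for some $\lambda\in\Lambda$. Then $D(\mu,\nu)=\|\mu-\nu\|_{\mathcal L}$.*

## 4. Convergence of Empirical Problems

We can now answer Question 1.

**Theorem 8 (Characterization of Convergence).** *The following are equivalent.*

- *(a) The loss class $\mathcal F$ is Glivenko–Cantelli.*
- *(b) $D(\eta,\eta_n)\to0$ almost surely.*
- *(c) $d_{\mathrm R}(P,P_n)\to0$ almost surely.*
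- *(d) $d_{\mathrm R}(P,P_n)\to0$ with positive probability.*
- *(e) $r_n\to0$.*

To recover information about individual predictors from an unknown correspondence, we consider the random variable
$$\rho_n=\mathbb E_\sigma\Big\|\frac1n\sum_{t=1}^n\sigma_t\big(\delta_{Z_{2t-1}}-\delta_{Z_{2t}}\big)\Big\|_{\mathcal F}.$$
Jensen's inequality and symmetry give $g_n\le\mathbb E\rho_n$. The next lemma says that $\rho_n$ is small whenever $P_{2n}$ is close to a problem on many fewer observations.

**Lemma 9 (Comparison of Sample Sizes).** *For every sample, all $n,m\ge1$ and $\beta\in\{\eta,\delta_{Z_1}\}$,*
$$\rho_n\le2\,d_{\mathrm R}(P_{2n},P_m)+\sqrt{\frac{2\pi}{nm}}\ \mathbb E_\zeta\Big\|\sum_{i=1}^m\zeta_i(\delta_{Z_i}-\beta)\Big\|_{\mathcal F}.$$

Both statements are proved in Appendix A.2.

**Remark 10.** The last step in our proof of (a)$\Rightarrow$(b) does not use Assumption 2. Applied directly to the functions $\ell_h$, it derives the conclusion of MVW's theorem from their conditions (1) and (4) alone.

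## 5. Rates of Convergence

### 5.1 The Main Theorem

**Theorem 11 (Characterization of Rates).** *For each $0\le\alpha<1/2$ there is a constant $C_\alpha$ such that, for every problem and every $N\ge2$,*
$$C_\alpha^{-1}\max_{n\le N}n^\alpha(q_n+g_n)\ \le\ \max_{n\le N}n^\alpha r_n\ \le\ \max_{n\le N}n^\alpha\Delta_n\ \le\ C_\alpha\max_{n\le N}n^\alpha(q_n+g_n).$$

**Corollary 12.** *Let $\psi$ be a positive sequence such that $n^\alpha\psi_n$ is nondecreasing for some $0\le\alpha<1/2$. Then*
$$r_n=O(\psi_n)\iff\Delta_n=O(\psi_n)\iff q_n+g_n=O(\psi_n).$$

Indeed, each of the three conditions says that the corresponding maximum in Theorem 11 is $O(N^\alpha\psi_N)$. The corollary covers logarithmic rates as well as powers of $n$.

We deduce Theorem 11 from the following two results, which are proved in Appendix A.3.

**Theorem 13 (Direct Inequalities).** *For every problem and every $n\ge1$,*
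$$r_n\le\Delta_n\le\frac C{\sqrt n}\sum_{k=1}^n\frac{q_k+g_k}{\sqrt k}\tag{1}$$
*and*
$$r_n\le\Delta_n\le4g_n+\frac C{\sqrt n}\sum_{k=1}^n\frac{q_k\log(2k)}{\sqrt k}.\tag{2}$$

For example, (2) gives $r_n=O(n^{-1/2})$ whenever $g_n=O(n^{-1/2})$ and $q_n=O(n^{-\alpha})$ for some $\alpha>1/2$.

**Theorem 14 (Inverse Inequality).** *We have $g_1\le2(r_1+r_2)$. For all $n,m\ge1$,*
$$g_n\le2(r_{2n}+r_m)+\frac6{\sqrt{nm}}\sum_{k=1}^m\Big(\frac mk\Big)^{1/4}g_k.\tag{3}$$

**Proof of Theorem 11.** The middle inequality is clear. The last follows from (1), since $\sum_{k\le n}k^{-\alpha-1/2}\le n^{1/2-\alpha}/(\frac12-\alpha)$.

For the first, put $r^*=\max_{k\le N}k^\alpha r_k$ and $g^*=\max_{k\le N}k^\alpha g_k$. Since $q_k\le r_k$, it suffices to bound $g^*$ by a multiple of $r^*$. We may assume $r^*<\infty$. Then $g_k\le g_1\le4r^*$, so $g^*$ is finite.

Choose an integer $b\ge2$, depending only on $\alpha$, with $42\,b^{\alpha-1/2}\le\frac12$. Let $j\le N$ attain the maximum $g^*$. If $j<b$, then $g^*\le4\sqrt b\,r^*$.

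Otherwise take $n=\lfloor j/2\rfloor$ and $m=\lfloor j/b\rfloor$. Then $n\ge j/3$, $j/(2b)\le m\le j/b$, and $m\le2n\le N$. Using $\sum_{k\le m}k^{-\alpha-1/4}\le4m^{3/4-\alpha}$ in (3), we obtain
$$g^*\le j^\alpha g_n\le4r^*\Big(\frac jm\Big)^\alpha+24\,g^*\,\frac{j^\alpha m^{1/2-\alpha}}{\sqrt n}\le4\sqrt{2b}\,r^*+42\,b^{\alpha-1/2}g^*.$$
Hence $g^*\le8\sqrt{2b}\,r^*$. ∎

### 5.2 Sharpness

A class $H$ of nonnegative integrable functions on $(X,\mu)$ defines the problem $(X,\mathbb R_{\ge0},\mu\otimes\delta_0,\ell,H)$ with $\ell(y,y')=|y-y'|$. In this problem $\ell_h(x,0)=h(x)$. The next three examples have this form, with $\mu$ uniform.

**Example 15 (The gap $g_n$ is needed).** On $[0,1]$, take the indicators of unions of $k$ rational intervals of total length at most $2^{-k}$, for all $k\ge1$. Such sets cover any sample with arbitrarily small measure. Hence $g_n=1$, and $P_n$ does not converge to $P$. Yet splitting into $n$ equal intervals gives
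$$q_n\le\sup_k\min\{2k/n,\,2^{-k}\}=O(\log(2n)/n).$$

Corollary 20 below shows that $q_n$ is needed as well.

**Example 16 (Failure at $\alpha=1/2$).** On $[0,1]^2$, take the two functions $x_1$ and $x_2+3$. Then $g_n=O(n^{-1/2})$. Cutting the square into $n$ rectangles of equal area and diameter $O(n^{-1/2})$ gives $q_n=O(n^{-1/2})$.

Pairing the two functions with each other costs at least $2$, while pairing each with itself costs at most $1$. Thus $d_{\mathrm R}(P,P_n)=D(\eta,\eta_n)$. This is at least half the Wasserstein distance, for the $\ell^1$ metric, between $\mu$ and its empirical measure. By Ajtai, Komlós and Tusnády (1984), $r_n\ge c\sqrt{\log n/n}$ for some $c>0$.

**Example 17 (Failure for $\alpha>1/2$).** On $[0,1]$, take the thresholds $1_{[0,a]}$, so that $g_n\asymp n^{-1/2}$. Couple the interval $((i-1)/n,i/n]$ with the $i$th order statistic. Pairing the threshold $a$ in $P$ with the threshold $b$ in $P_n$ then costs $|a-\Phi_n(b)|$, where $\Phi_n$ is the empirical distribution function. Almost surely, the pairs of cost at most $1/(2n)$ form a correspondence. Hence $r_n\le1/(2n)$.

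## 6. Distribution-Free Rates

In this section we fix $X$, $Y$, $H$ and a bounded loss, and let $\eta$ vary. Assumption 2 then reduces to pointwise approximation. Define the *packing radii*
$$e_k=\sup_{\lambda\in\Lambda}\ \sup_{z_0,\dots,z_k\in\mathcal Z}\ \min_{i\ne j}s_\lambda(z_i,z_j),\qquad k\ge1.$$
This nonincreasing sequence measures how well a random predictor can tell $k+1$ observations apart.

**Theorem 18.** *For every $n\ge1$,*
$$\frac{e_{2n}}4\le\sup_\eta r_n\le\sup_\eta\Delta_n\le\frac{16}{\sqrt n}\sum_{k=1}^n\frac{e_k}{\sqrt k}.$$
*In particular, $\sup_\eta r_n\to0$ if and only if $e_k\to0$. For real $d>2$, we have $\sup_\eta r_n=O(n^{-1/d})$ if and only if $e_k=O(k^{-1/d})$.*

For binary classifiers the condition becomes combinatorial. The *dual shatter function* of $H$ is
$$\pi^*(m)=\max_{h_1,\dots,h_m\in H}\big|\{(h_1(x),\dots,h_m(x)):x\in X\}\big|.$$

**Corollary 19 (Binary Classification).** *Let $Y=\{0,1\}$ carry the 0-1 loss. For real $d>2$,*
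$$\sup_\eta r_n=O(n^{-1/d})\iff\pi^*(m)=O(m^d).$$
*The bound $\pi^*(m)=O(m^d)$ gives the rate $O(n^{-1/2}\log(2n))$ when $d=2$, and $O(n^{-1/2})$ when $d<2$.*

For standard classes, the worst-case rate occurs under every input density.

**Corollary 20 (Linear and Polynomial Classifiers).** *Let $d\ge3$ and $p\ge1$. Consider the classifiers $1_{\{u\ge0\}}$ on $\mathbb R^d$ with the 0-1 loss, where $u$ ranges over polynomials of degree at most $p$. If the $X$-marginal of $\eta$ has a density, then*
$$q_n\asymp r_n\asymp n^{-1/d}.$$

These classes have finite VC dimension, so $g_n=O(n^{-1/2})$. Approximating the whole problem is therefore strictly harder than estimating all of its risks. The three proofs are in Appendix A.4.

## 7. Discussion

Convergence of the empirical problem turns out to be the uniform law of large numbers in geometric form. The two notions separate only at the level of rates, and in the range of Theorem 11 the quantization error accounts for the whole difference.

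All of our general upper bounds are proved for $D$. They therefore apply to MVW's $L^p$-Risk distance when $P$ and $P_n$ carry the same weights, and to their Connected Risk distance when $H$ carries the same topology in both problems.

Two questions remain open.

- *Faster rates.* We have no necessary and sufficient condition for the rate $n^{-\alpha}$ when $1/2\le\alpha\le1$. Examples 16 and 17 show that one must take a different form.
- *The plane.* For linear classifiers on $\mathbb R^2$ with an input density, our proofs place $r_n$ between constant multiples of $n^{-1/2}$ and $n^{-1/2}\log(2n)$. They do not determine the logarithmic factor.

## Appendix A. Relegated Proofs

### A.1 Proofs from Section 3

**Proof of Proposition 4.** Every coupling of $\eta$ with $\frac1m\sum_i\delta_{z_i'}$ has the form $\frac1m\sum_i\mu_i\otimes\delta_{z_i'}$ for some splitting. In any correspondence, each $h$ has a partner $h'$. Using the constant $\ell'_{h'}(z_i')$ for $\mu_i$ shows that the cost of the splitting is at most the supremum in Definition 1.

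Conversely, take a splitting. For each $h$, let $h'(i)\ge0$ be a median of $\ell_h$ under $\mu_i$. These predictors define a problem with input space $[m]$, response space $\mathbb R_{\ge0}$, joint law $\frac1m\sum_i\delta_{(i,0)}$ and loss $|y-y'|$. Pairing $h$ with $h'$ and coupling $\mu_i$ with $(i,0)$ attains the cost of the splitting. ∎

**Proof of Proposition 5.** For part 1, let $\langle a\rangle$ be the distance from $a$ to $\mathbb Z$. Fix $f\in\mathcal F$ with distribution function $\Phi$. An $n$-splitting and a choice of $n$ constants couple the law of $f$ with a law whose distribution function takes values in $\frac1n\mathbb Z$. On the line, $d_{\mathrm W}$ is the $L^1$ distance between distribution functions. Hence $nq_n\ge\int\langle n\Phi(t)\rangle\,dt$.

Since $\langle a\rangle\le\langle na\rangle+\langle(n+1)a\rangle$, we get
$$\min_c\eta|f-c|=\int\langle\Phi(t)\rangle\,dt\le nq_n+(n+1)q_{n+1}.$$
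Now take the supremum over $f$.

For part 2, take an $n$-splitting with optimal constants $c_{f,i}$. Put $u_i=\sum_f\lambda_f|f-c_{f,i}|$. Each set $A\cap\{u_i\le\varepsilon\}$ has $s_\lambda$-diameter at most $2\varepsilon$. Therefore $\min_iu_i>\varepsilon$ on a set of measure at least $\eta(A)/2$. The cost of the splitting is at least $\frac1n\sum_i\mu_iu_i\ge\eta(\min_iu_i)\ge\varepsilon\,\eta(A)/2$. ∎

**Proof of Proposition 7.** Since $\mathcal F$ is countable, there is a finer Polish topology on $\mathcal Z$, with the same Borel sets, in which all its members are continuous (Kechris, 1995, Section 13). The convex set $\Pi(\mu,\nu)$ is weakly compact for this topology.

The function $(\gamma,\lambda)\mapsto\int s_\lambda\,d\gamma$ is finite, affine in each variable, and lower semicontinuous in $\gamma$. The minimax theorem of Fan (1953) thus gives
$$D(\mu,\nu)=\sup_{\lambda\in\Lambda}\min_\gamma\int s_\lambda\,d\gamma.$$
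By Kantorovich duality for the continuous pseudometric $s_\lambda$ (Villani, 2009, Theorem 5.10), the minimum is the supremum of $|\mu\phi-\nu\phi|$ over functions $\phi$ that are $1$-Lipschitz for $s_\lambda$. ∎

*Measurability.* The seminorm $\|\cdot\|_{\mathcal L}$ is unchanged if we keep only the functions $\min_{j\le J}(c_j+\sum_f\lambda_f|f-t_{j,f}|)$ with rational data. This follows by approximation of Lipschitz functions on $\mathbb R^k$ and dominated convergence. Hence (E1) and (E2) apply to $\mathcal L$.

Next, parametrize couplings with $\eta_n$ by the densities of $n$-splittings, which form a closed subset of $L^1(\eta)^n$. For a fixed coupling, the optimum over correspondences is a Hausdorff distance between countable sets, and is jointly Borel in the densities and the sample. So $d_{\mathrm R}(P,P_n)$ has analytic strict sublevel sets and is measurable on the complete probability space.

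### A.2 Proofs from Section 4

**Proof of Lemma 9.** Let $a>d_{\mathrm R}(P_{2n},P_m)$, and fix a correspondence and a coupling that witness this. Represent the coupling by a nonnegative $2n\times m$ matrix $A$ with row sums $1$ and column sums $2n/m$. Every $f\in\mathcal F$ has a partner $f'\in\mathcal F$ with
$$\frac1{2n}\sum_{s=1}^{2n}\Big|f(Z_s)-\sum_iA_{si}f'(Z_i)\Big|\le a.$$

Put $B_{ti}=A_{2t-1,i}-A_{2t,i}$ and $y_i=\delta_{Z_i}-\beta$. The rows of $B$ sum to zero, so
$$\rho_n\le2a+\frac1n\,\mathbb E_\sigma\Big\|\sum_i(B^\top\sigma)_i\,y_i\Big\|_{\mathcal F}.$$
By Jensen's inequality, we may replace $\sigma$ with a standard Gaussian vector at the price of a factor $\sqrt{\pi/2}$. The coefficient vector is then Gaussian with covariance $B^\top B$.

For $v\in\mathbb R^m$,
$$|Bv|^2\le2|Av|^2\le2\sum_{s,i}A_{si}v_i^2=\frac{4n}m|v|^2.$$
Adding an independent centered Gaussian vector therefore brings the covariance up to $(4n/m)I$. This can only increase the expected seminorm. The total factor is $\frac1n\sqrt{\pi/2}\,\sqrt{4n/m}=\sqrt{2\pi/(nm)}$. ∎

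**Proof of Theorem 8.** The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are clear. Proposition 7 and (E1) give (b)$\Rightarrow$(e).

*(a)$\Rightarrow$(b).* We first recover two classical consequences of (a); compare van der Vaart and Wellner (2000). Let $\bar f=f-\eta f$ and $\mathcal G=\{|\bar f-\bar f'|:f,f'\in\mathcal F\}$. By (E2) and (E3), $\mathbb E\|\eta_n-\eta\|_{\mathcal G}\le16g_n$. So $\mathcal G$ is Glivenko–Cantelli by (E1).

Also $g_1<\infty$. Given $\varepsilon>0$, we can thus fix a finite sample for which $\|\eta_n-\eta\|_{\mathcal G}<\varepsilon/2$ and the vectors $(\bar f(Z_t))_{t\le n}$ form a bounded set. That set is totally bounded. Consequently the functions $\bar f$ have a finite $\varepsilon$-net $\bar f_1,\dots,\bar f_k$ in $L^1(\eta)$.

Now let $T=(\bar f_1,\dots,\bar f_k)$, and give $\mathbb R^k$ the maximum norm. For any $n$ and any sample, a coupling of $T_\sharp\eta$ and $T_\sharp\eta_n$ lifts by disintegration to a coupling of $\eta$ and $\eta_n$. Replacing each $\bar f$ by a nearest net element gives
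$$D(\eta,\eta_n)\le2\varepsilon+\|\eta_n-\eta\|_{\mathcal G}+d_{\mathrm W}(T_\sharp\eta,T_\sharp\eta_n).$$
The last term tends to zero almost surely, because the empirical laws of $T$ converge weakly and their first moments converge. This proves (b).

*A finiteness step.* Either (d) or (e) implies $q_n\to0$, and hence $q_1<\infty$ by Proposition 5. Proposition 4 applied to $P_m$ and the triangle inequality give, for $i\le m$,
$$\frac1m\|\delta_{Z_i}-\delta_{Z_1}\|_{\mathcal F}\le q_1(P_m)\le q_1(P)+d_{\mathrm R}(P,P_m).\tag{4}$$

*(e)$\Rightarrow$(a).* Fix $m$ with $r_m<\infty$. By (4), the Gaussian term in Lemma 9 with $\beta=\delta_{Z_1}$ is integrable. Taking expectations and letting $n\to\infty$ gives $\limsup_ng_n\le2r_m$. Now let $m\to\infty$ and use (E1).

*(d)$\Rightarrow$(a).* Consider a sample sequence along which $d_{\mathrm R}(P,P_n)\to0$. For all large $m$, the right side of (4) is finite. Lemma 9 with $\beta=\delta_{Z_1}$ then gives $\limsup_n\rho_n\le2d_{\mathrm R}(P,P_m)$. Thus $\rho_n\to0$ with positive probability.

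The variables $W_t=\|\delta_{Z_{2t-1}}-\delta_{Z_{2t}}\|_{\mathcal F}$ are i.i.d. and satisfy
$$\frac{W_n}n\le\rho_n\le\frac1n\sum_{t\le n}W_t.$$
The left inequality and the second Borel–Cantelli lemma force $\mathbb EW_1<\infty$. In particular, finitely many summands have no effect on whether $\rho_n\to0$. By the zero–one law this convergence is almost sure. The right inequality makes $(\rho_n)$ uniformly integrable, so $g_n\le\mathbb E\rho_n\to0$. ∎

### A.3 Proofs from Section 5

**Lemma 21.** *Let $y_1,\dots,y_m$ be random vectors, let $\|\cdot\|$ be a supremum of absolute values of countably many linear functionals, and let $a_1,\dots,a_m\ge0$. Suppose that, for every $j\le m$,*
$$\mathbb E\Big\|\sum_{i\in S}y_i\Big\|\le a_1+\dots+a_j$$
*when $S$ is an independent uniformly random $j$-element subset of $[m]$. If $\xi_1,\dots,\xi_m\ge0$ are exchangeable and independent of the $y_i$, then*
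$$\mathbb E\Big\|\sum_i\xi_iy_i\Big\|\le(\mathbb E\xi_1^4)^{1/4}\sum_{k=1}^m\Big(\frac mk\Big)^{1/4}a_k.$$

**Proof.** Let $S_u=\{i:\xi_i>u\}$, so that $\sum_i\xi_iy_i=\int_0^\infty\sum_{i\in S_u}y_i\,du$. Given its size, $S_u$ is uniformly distributed. The expected seminorm is therefore at most
$$\sum_ka_k\int_0^\infty\mathbb P(|S_u|\ge k)\,du=\sum_ka_k\,\mathbb E\xi_{(k)},$$
where $\xi_{(k)}$ is the $k$th largest multiplier. Finally, $k\,\xi_{(k)}^4\le\sum_i\xi_i^4$ gives $\mathbb E\xi_{(k)}\le(m\,\mathbb E\xi_1^4/k)^{1/4}$. ∎

**Proof of Theorem 13.** By (E1) we may assume $g_1<\infty$, and then all $q_k$ are finite. Fix $n$. For a splitting $\mu=(\mu_i)$ of any size, let $I_1,\dots,I_n$ be i.i.d. uniform indices and define
$$V(\mu)=\mathbb E\Big\|\frac1n\sum_{t=1}^n\mu_{I_t}-\eta\Big\|_{\mathcal L}.$$

*Step 1: resampling within a splitting.* Let $\mu$ have cost $\kappa$. Given $I_t$, draw $Z_t$ and $Z_t'$ independently from $\mu_{I_t}$. Each pair $(Z_t,Z_t')$ is exchangeable, has marginals $\eta$, and satisfies $\mathbb E|f(Z_t)-f(Z_t')|\le2\kappa$ for all $f$.

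For $j\le n$, the one-sided forms of (E2) and (E3) give
$$\mathbb E\sup_f\frac1j\sum_{t\le j}|f(Z_t)-f(Z_t')|\le2\kappa+2\,\mathbb E\sup_f\frac1j\sum_{t\le j}\sigma_t\big(f(Z_t)-f(Z_t')\big)\le2\kappa+4g_j.\tag{5}$$
In the last step, exchangeability allows us to remove the signs.

The measure $\eta_n-\frac1n\sum_t\mu_{I_t}$ is the conditional expectation of $\frac1n\sum_t(\delta_{Z_t}-\delta_{Z_t'})$ given all $(I_t,Z_t)$. The $\mathcal L$-seminorm of the latter is at most $\sup_f\frac1n\sum_t|f(Z_t)-f(Z'_t)|$. So Proposition 7 and (5) yield
$$\Delta_n\le V(\mu)+2\kappa+4g_n.\tag{6}$$

*Step 2: comparing two splittings.* Let $\nu=(\nu_i)_{i\le m}$ be any other splitting, with $m\le n$. Let $M$ be the Markov kernel that gives the law of $Z_1'$ conditional on $Z_1$, namely
$$M(z)=\sum_i\mathbb P(I_1=i\mid Z_1=z)\,\mu_i.$$
Note that $\eta M=\eta$.

We may generate the variables of Step 1 as independent Markov chains $J_t\to Z_t\to I_t\to Z_t'$, where $J_t$ is uniform on $[m]$ and $Z_t$ is drawn from $\nu_{J_t}$. Put $\xi_i=|\{t\le n:J_t=i\}|-n/m$. Then
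$$\frac1n\sum_t\nu_{J_t}-\eta=\frac1n\sum_i\xi_i(\nu_i-\nu_iM)+\Big(\frac1n\sum_t\nu_{J_t}M-\eta\Big).$$
Since $\nu_{J_t}M=\mathbb E[\mu_{I_t}\mid J_t]$, the last term has expected seminorm at most $V(\mu)$. Hence
$$V(\nu)\le V(\mu)+\frac1n\,\mathbb E\sup_f\sum_i|\xi_i|\,y_i(f),\qquad y_i(f)=\mathbb E\big[|f(Z_1)-f(Z_1')|\ \big|\ J_1=i\big].\tag{7}$$

We bound the error term in two ways. First, for $j\le m$, choose $S$ uniformly among the $j$-element subsets of $[m]$ that contain $J_1,\dots,J_j$. By symmetry, $S$ is uniform, and given $S$ each of $J_1,\dots,J_j$ is uniform on $S$. Thus
$$\sum_{i\in S}y_i(f)=\mathbb E\Big[\sum_{t\le j}|f(Z_t)-f(Z_t')|\ \Big|\ S\Big].$$
By (5) and the monotonicity of $g_k$, Lemma 21 applies with $a_k=2\kappa+4g_k$. The fourth central moment of a binomial variable satisfies $\mathbb E\xi_1^4\le n/m+3(n/m)^2\le4(n/m)^2$. So (7) gives
$$V(\nu)\le V(\mu)+\frac C{\sqrt n}\Big(\sqrt m\,\kappa+m^{-1/4}\sum_{k\le m}k^{-1/4}g_k\Big).\tag{8}$$

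Second, let $\tau=\sqrt{m/n}\le1$. Then $\mathbb Ee^{\pm\tau\xi_i}\le e^{\tau^2n/m}=e$, and so $\mathbb E\max_i|\xi_i|\le\sqrt{n/m}\,\log(2em)$. Since $\sum_iy_i(f)\le2m\kappa$, inequality (7) also gives
$$V(\nu)\le V(\mu)+2\kappa\sqrt{m/n}\,\log(2em).\tag{9}$$

*Step 3: summing over scales.* Let $L$ be the largest integer with $2^{L+1}-1\le n$. For $0\le l\le L$, let $m_l$ minimize $q_k$ over the block $2^l\le k<2^{l+1}$. Then
$$2^{l/2}q_{m_l}\le\sqrt2\sum_{2^l\le k<2^{l+1}}\frac{q_k}{\sqrt k}.\tag{10}$$

Choose $m_l$-splittings $\mu^l$ with costs arbitrarily close to $q_{m_l}$. Since $m_0=1$, we have $V(\mu^0)=0$. Apply (8) with $\mu=\mu^l$ and $\nu=\mu^{l+1}$ for each $l<L$, and apply (6) to $\mu^L$. As $m_{l+1}<2^{l+2}$ and $n<2^{L+2}$, we obtain
$$\Delta_n\le4g_n+\frac C{\sqrt n}\Big(\sum_{l\le L}2^{l/2}q_{m_l}+\sum_{k\le n}k^{-1/4}g_k\sum_{l:\,m_l\ge k}m_l^{-1/4}\Big).$$
The innermost sum is at most $Ck^{-1/4}$. Monotonicity gives $g_n\le n^{-1/2}\sum_{k\le n}g_k/\sqrt k$. Together with (10), this proves (1).

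Using (9) in place of (8) proves (2), because $\log(2em_{l+1})\le C\log(2k)$ throughout the $l$th block. ∎

**Proof of Theorem 14.** Lemma 9 with $n=m=1$ and $\beta=\delta_{Z_1}$ gives $\rho_1\le2d_{\mathrm R}(P_2,P_1)$. Hence $g_1\le2(r_1+r_2)$.

For (3), take $\beta=\eta$. The vectors $y_i=\delta_{Z_i}-\eta$ satisfy the hypothesis of Lemma 21 with $a_k=g_k$, since $jg_j\le g_1+\dots+g_j$. Apply that lemma to the positive and negative parts of the $\zeta_i$, each of which has fourth moment $3/2$. Taking expectations in Lemma 9 now gives (3), because $2(3/2)^{1/4}\sqrt{2\pi}<6$. ∎

### A.4 Proofs from Section 6

**Proof of Theorem 18.** Suppose $0<2\varepsilon<e_{2n}$. There are $\lambda\in\Lambda$ and $2n$ points whose pairwise $s_\lambda$-distances exceed $2\varepsilon$. For the uniform law on these points, Proposition 5 gives $r_n\ge q_n\ge\varepsilon/2$. This proves the lower bound.

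For the upper bound, fix $o\in\mathcal Z$ and define
$$T(n)=\sup_{z_1,\dots,z_n}\mathbb E\Big\|\sum_{t\le n}\sigma_t(\delta_{z_t}-\delta_o)\Big\|_{\mathcal L},\qquad\Sigma(x)=\int_0^xe_{\lceil u\rceil}\,du.$$
Then $T(0)=0$, and $\Sigma$ is concave and nondecreasing. By (E2), $\Delta_n\le2T(n)/n$ for every $\eta$.

Fix $n\ge1$ and points $z_1,\dots,z_n$. For a given $\lambda$, any $j\ge2$ of these points include a pair at distance at most $e_{j-1}$. Removing such pairs greedily gives a matching of $[n]$ with $\lfloor n/2\rfloor$ pairs and total $s_\lambda$-length at most $\Sigma(n)$.

There are finitely many matchings, and their lengths are affine in $\lambda$. The minimax theorem therefore provides a single random matching $\mathsf M$ with $\lfloor n/2\rfloor$ pairs such that
$$\sup_{\lambda\in\Lambda}\ \mathbb E_{\mathsf M}\sum_{(i,j)\in\mathsf M}s_\lambda(z_i,z_j)\le\Sigma(n).\tag{11}$$

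For each choice of signs,
$$\sum_t\sigma_t(\delta_{z_t}-\delta_o)=\mathbb E_{\mathsf M}\sum_{(i,j)\in\mathsf M}\sigma_j(\delta_{z_j}-\delta_{z_i})+\mathbb E_{\mathsf M}\sum_{(i,j)\in\mathsf M}(\sigma_i+\sigma_j)(\delta_{z_i}-\delta_o)+\theta.$$
Here $\theta$ accounts for the unmatched point, if there is one, so $\|\theta\|_{\mathcal L}\le e_1\le\Sigma(n)$. By (11), the first term has seminorm at most $\Sigma(n)$.

For a fixed matching, the variables $\sigma_i+\sigma_j$ are independent. Each equals $0$ with probability $\frac12$ and $\pm2$ with probability $\frac14$ each. By convexity,
$$T(n)\le2\Sigma(n)+2\,\mathbb ET(K),\qquad K\sim\mathrm{Binomial}\big(\lfloor n/2\rfloor,\tfrac12\big).$$

Define $U(x)=2\sum_{l\ge0}2^l\Sigma(x/4^l)$. The series converges because $\Sigma(x)\le e_1x$. The function $U$ is concave and nondecreasing, and $U(x)=2\Sigma(x)+2U(x/4)$. Since $K<n$ and $\mathbb EK\le n/4$, induction and Jensen's inequality give $T(n)\le U(n)$. Finally,
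$$U(n)=2\int_0^ne_{\lceil u\rceil}\sum_{l\ge0:\,4^l\le n/u}2^l\,du\le4\sqrt n\int_0^n\frac{e_{\lceil u\rceil}}{\sqrt u}\,du\le8\sqrt n\sum_{k\le n}\frac{e_k}{\sqrt k}.$$
This proves the upper bound. The two equivalences follow from the bounds and the monotonicity of $e_k$. ∎

**Proof of Corollary 19.** We use the packing lemma of Haussler (1995) in the form given by Matoušek (1999, Lemma 5.14). Suppose a family of subsets of $[N]$ has at most $cm^d$ traces on every $m$-element set, where $d>1$. Then a subfamily whose members differ pairwise in at least $\varepsilon N$ elements has size at most $C_{c,d}\,\varepsilon^{-d}$.

Assume $\pi^*(m)\le cm^d$, where we may take $d>1$. In the definition of $e_k$ it suffices to consider rational $\lambda$. Such a $\lambda$ is the uniform law on a list $\ell_{h_1},\dots,\ell_{h_N}$, with repetitions allowed. The sets $\{j:h_j(x)=1\}$, $x\in X$, satisfy the hypothesis of the packing lemma. For two observations with the same label, $s_\lambda$ is the size of the symmetric difference of their sets divided by $N$. At least half of any $k+1$ observations share a label, so $e_k=O(k^{-1/d})$. Theorem 18 now gives all three upper bounds.

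Conversely, if $\sup_\eta r_n=O(n^{-1/d})$, then $e_k=O(k^{-1/d})$ by Theorem 18. Suppose $m$ predictors realize $k+1\ge2$ distinct patterns. Taking $\lambda$ uniform on their loss functions shows that $e_k\ge1/m$. Hence $k=O(m^d)$. ∎

**Proof of Corollary 20.** To check Assumption 2, approximate $u+1/j$ by a rational polynomial with coefficient errors at most $j^{-2}$. The resulting classifiers converge pointwise to $1_{\{u\ge0\}}$ as $j\to\infty$.

For fixed $d$ and $p$, any $m$ polynomials of degree at most $p$ on $\mathbb R^d$ have $O(m^d)$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Corollary 19 thus gives $q_n\le r_n=O(n^{-1/d})$.

For the lower bound, choose an integer $b\ge1$, a label $y_0$ and a Borel set $A_0\subseteq[-b,b]^d$ such that the input density is at most $b$ on $A_0$ and $A=A_0\times\{y_0\}$ has positive measure. Given $\varepsilon>0$, take an integer $N\ge1/\varepsilon$. Let $\lambda$ be uniform on the loss functions of the $dN$ classifiers
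$$1_{\{x_j\ge-b+2bi/N\}},\qquad j\in[d],\ i\in[N].$$
For points of $A$,
$$s_\lambda\big((x,y_0),(x',y_0)\big)\ge\frac1d\Big(\frac{\|x-x'\|_\infty}{2b}-\frac1N\Big).$$
A subset of $A$ of $s_\lambda$-diameter at most $2\varepsilon$ therefore has measure at most $b\,(2b(2d+1)\varepsilon)^d$. For a small enough constant $c>0$, Proposition 5 applies with $\varepsilon=cn^{-1/d}$. It gives $q_n\ge\frac12c\,\eta(A)\,n^{-1/d}$. ∎
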